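# Sum-Max Graph Partitioning with a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sum-Max Graph Partitioning, the vertices of an edge-weighted graph must be split into $k$ nonempty clusters. Each pair of clusters pays the weight of the heaviest edge between them, and the total is to be minimized. Watrigant, Bougeret, Giroudeau and König solved the case $k=3$ in polynomial time and asked whether the same is possible for every fixed $k$. We show that it is not, unless $\mathcal P=\mathcal{NP}$. The problem is $\mathcal{NP}$-hard for every fixed $k\ge4$, even to approximate within a factor smaller than $12/11$. The unweighted version also becomes hard, but much later: it is $\mathcal{NP}$-hard for every fixed $k\ge15$ and polynomial for every $k\le11$. The unweighted cases $k=12,13,14$ remain open.

## 1 Introduction

### 1.1 Description of the Problem

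Input graphs are simple and connected, with $n$ vertices and positive integer weights. A *$k$-partition* divides the vertex set into $k$ nonempty *clusters*. Its *pattern* is the graph whose vertices are the clusters, two of them being adjacent when some edge joins them. A pattern edge receives the largest weight of such an edge. The *cost* of the partition is the total weight of its pattern.

> SUM-MAX GRAPH PARTITIONING
> **Input:** a connected graph $G=(V,E)$, positive integer weights $w$ on $E$, an integer $k\le n$
> **Output:** a $k$-partition of $V$
> **Goal:** minimize its cost

We write $\mathrm{OPT}(G,k)$ for the optimum. In U-SUM-MAX GRAPH PARTITIONING all weights are 1, so the cost is the number of edges of the pattern. This paper concerns the case where $k$ is a constant.

### 1.2 Related Work

The problem was introduced in [12]. That paper proves $\mathcal{NP}$-hardness when $k$ is part of the input and $W[1]$-hardness for the parameter $k$. It also gives a greedy $k/2$-approximation and a polynomial algorithm for $k=3$. For fixed $k\ge4$, it proves hardness only when one vertex of each cluster is prescribed. Its concluding question is whether the original problem has an $n^{f(k)}$-time algorithm, as MIN-K-CUT does [5], or is $\mathcal{NP}$-hard for some fixed $k$.

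The journal version [13] strengthens the inapproximability result for unbounded $k$. It also derives approximation algorithms for the unweighted problem from a link with the sparsest subgraph problem. We know of no earlier hardness result for fixed $k$ without prescribed vertices.

When the pattern is given, one obtains homomorphism problems to reflexive graphs. For the reflexive 4-cycle, the edge-surjective version [11] and the vertex-surjective version [9] are both $\mathcal{NP}$-complete. These results do not transfer to our problem, because a solution may use any pattern that is cheap enough. In particular, taking $k-1$ single vertices and one large cluster often does as well as a partition that encodes a hard instance. Our reductions must exclude such solutions, and our algorithm exploits them.

We use two earlier ideas. The first is that constraints preserved by a majority operation are tractable [3, 7]. The second is the construction of such an operation from walks that avoid each other, due to Feder, Hell and Huang [2] and to Hell and Rafiey [6]; Lemma 3 adapts it to a restricted family of lists. Our unweighted reduction also passes through non-constant solutions of a constraint problem, in the spirit of Chen [1].

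### 1.3 Our Contributions

We answer the question of [12] for both versions of the problem.

- SUM-MAX GRAPH PARTITIONING is $\mathcal{NP}$-hard for every fixed $k\ge4$, even to approximate within any factor smaller than $12/11$ (Theorem 1). Together with [12], this determines its complexity for every fixed $k$.
- U-SUM-MAX GRAPH PARTITIONING is $\mathcal{NP}$-hard for every fixed $k\ge15$ (Theorem 2).
- U-SUM-MAX GRAPH PARTITIONING is polynomial for every $k\le11$ (Theorem 3). Thus, for $4\le k\le11$, the hardness proved in [12] for the unweighted problem comes from the prescribed vertices.

We do not settle the unweighted problem for $k\in\{12,13,14\}$.

Section 2 contains the hardness results and Section 3 the algorithm.

## 2 Computational Complexity

The following lemma lets us prove each hardness result for a single value of $k$.

**Lemma 1.** *Let $G^+$ be obtained from $G$ by attaching a new vertex with one edge of weight 1. Then $\mathrm{OPT}(G^+,k+1)=\mathrm{OPT}(G,k)+1$.*

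*Proof.* Making the new vertex a cluster gives the upper bound. Conversely, take a $(k+1)$-partition of $G^+$ and delete the new vertex. If it was alone in its cluster, we obtain a $k$-partition of $G$ and the cost drops by 1. Otherwise we obtain a $(k+1)$-partition of $G$ of no greater cost. Its pattern is connected, and merging two adjacent clusters lowers the cost by at least 1. □

### 2.1 Hardness of SUM-MAX GRAPH PARTITIONING

**Theorem 1.** *For every fixed $k\ge4$,* SUM-MAX GRAPH PARTITIONING *is $\mathcal{NP}$-hard, even with weights in $\{1,2,4\}$. With arbitrary positive integer weights, it cannot be approximated in polynomial time within any factor $\rho<12/11$, unless $\mathcal P=\mathcal{NP}$.*

*Proof.* We reduce from the following $\mathcal{NP}$-complete problem [4, 10].

> NOT-ALL-EQUAL 3-SAT
> **Input:** clauses, each with three literals on distinct variables
> **Question:** Is there an assignment giving each clause a true literal and a false literal?

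Let $\Sigma$ be the set of literals, and fix $\ell_0\in\Sigma$. The vertex set of $G$ is $\Sigma\times\Sigma$. The vertex $(x,y)$ lies in *row* $x$ and *column* $y$. The edges are as follows, where a pair listed twice keeps its larger weight.

- Each row is a clique of weight 4.
- Column $\ell_0$ is a clique of weight 2, and every other column is a clique of weight 1.
- For all distinct $x,y\in\Sigma$, a *consistency edge* of weight 1 joins $(x,x)$ to $(y,\bar y)$.
- For each clause $(x,y,z)$, a *clause edge* of weight 1 joins $(x,y)$ to $(\bar y,\bar z)$.

We show that the instance is positive if and only if $\mathrm{OPT}(G,4)\le11$.

*From an assignment to a partition.* Let $s$ be a valid assignment. For $\alpha,\beta\in\{0,1\}$, put
$$V_{\alpha\beta}=\{(x,y):s(x)=\alpha,\ s(y)=\beta\}.$$
These four sets are nonempty. No edge joins two clusters that differ in both indices:

- for row and column edges this is clear;
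- for a consistency edge, $s(x)\ne s(y)$ implies $s(x)=s(\bar y)$;
- for a clause edge, $s(x)\ne s(\bar y)$ means $s(x)=s(y)$, so $s(y)\neq s(z)$, that is, $s(y)=s(\bar z)$.

The two pairs of clusters with the same first index cost 4 each. The pair with second index $s(\ell_0)$ costs 2, and the remaining pair with the same second index costs 1. The total is 11.

*The pattern of a cheap partition.* Consider a 4-partition of cost at most 11. Call a pattern edge *heavy* if its weight is 4, and call the connected components formed by the heavy edges *groups*. Each row lies within one group, so each group is a nonempty union of rows. The columns then give two properties:

1. any two groups are joined by a pattern edge of weight 2;
2. each cluster has a neighbour in each group other than its own.

There are at most two heavy edges. With none, the cost is at least $6\cdot2=12$. With exactly one, it is at least $4+2+(2+1)+(2+1)=12$. With two that share an end, it is at least $8+(2+1+1)=12$. Hence there are two disjoint heavy edges.

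The other pattern edges have total weight at most 3. One of them has weight 2, and together they cover all four clusters. They therefore form a perfect matching between the two groups. We name the clusters $V_{\alpha\beta}$, where $\alpha\in\{0,1\}$ specifies the group and $\beta\in\{0,1\}$ the matching edge.

*From the partition to an assignment.* The first index is constant on each row $x$; call it $s(x)$. Each column meets both groups, and two of its vertices in different groups are adjacent, so they have the same second index. Hence the second index is constant on each column $y$; call it $b(y)$. Neither $s$ nor $b$ is constant, and every edge between $(x,y)$ and $(x',y')$ satisfies
$$s(x)=s(x')\quad\text{or}\quad b(y)=b(y'). \tag{1}$$

For the consistency edges, (1) says that
$$s(x)\ne s(y)\ \Longrightarrow\ b(x)=b(\bar y). \tag{2}$$
Fixing $y$ with $s(y)=1$ shows that $b$ is constant on $s^{-1}(0)$. Likewise $b$ is constant on $s^{-1}(1)$. As $b$ is not constant, we may rename its values so that $b=s$.

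Given $y$, choose $x$ with $s(x)\ne s(y)$. Then (2) gives $s(\bar y)\ne s(y)$, so $s$ is a truth assignment. For a clause edge, (1) now says that $s(x)\ne s(y)$ or $s(y)\ne s(z)$. Thus $s$ is valid.

*Larger values of $k$.* Multiply all weights by an integer $M\ge1$ and apply Lemma 1 a total of $k-4$ times. The optimum is at most $11M+k-4$ for positive instances and at least $12M+k-4$ for negative ones. Taking $M=1$ proves the first statement. Taking $M$ large in terms of $k$ and $\rho$ proves the second. □

*Remark 1.* Give non-edges weight 0 and set $d(u,v)=8-w(u,v)$ for $u\ne v$. This is a metric, since its nonzero values lie in $[4,8]$. Hence, for every fixed $k\ge4$, it is $\mathcal{NP}$-hard to split a finite metric space into $k$ clusters maximizing the sum, over all pairs of clusters, of their minimum distance. Related separation criteria are studied in [8].

### 2.2 Hardness of the Unweighted Problem

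Without weights, we use the sizes of cliques to force the pattern. Splitting a clique into $p$ clusters costs $\binom p2$, and the convexity of this cost controls how the clusters are distributed.

**Theorem 2.** *For every fixed $k\ge15$,* U-SUM-MAX GRAPH PARTITIONING *is $\mathcal{NP}$-hard.*

*Proof.* By Lemma 1 it suffices to treat $k=15$. We reduce from the following $\mathcal{NP}$-complete problem [4, 10].

> POSITIVE 1-IN-3 SAT
> **Input:** clauses, each consisting of three distinct variables
> **Question:** Is there an assignment making exactly one variable of each clause true?

Let $\Sigma$ consist of all literals and the constants $\top$ (true) and $\bot$ (false). Let $Q\subseteq\Sigma^3$ consist of all permutations of the following triples:

- $(\top,\bot,\bot)$;
- $(v,\bar v,\bot)$, for each variable $v$;
- $(u,v,v')$, for each clause $\{u,v,v'\}$.

The graph $G$ is built on four disjoint cliques $K_0,\dots,K_3$. We set $K_0=Q$. For $i=1,2,3$, the clique $K_i$ consists of the vertices $(i,\ell)$ with $\ell\in\Sigma$, and two *extra* vertices. The only other edges join each $q=(q_1,q_2,q_3)\in Q$ to $(1,q_1)$, $(2,q_2)$ and $(3,q_3)$.

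The definition of $Q$ gives:

(∗) for all $i\ne j$ and $\ell\in\Sigma$, some $q\in Q$ has $q_i=\ell$ and $q_j=\bot$.

In particular, every vertex of $K_i$ other than the two extra ones has a neighbour in $K_0$. We show that the instance is positive if and only if $\mathrm{OPT}(G,15)\le30$.

*From an assignment to a partition.* Under a valid assignment, each triple of $Q$ has exactly one true entry. Split $K_0$ into three clusters according to the position of that entry. Split each other $K_i$ into four clusters: the vertices $(i,\ell)$ with $\ell$ true, those with $\ell$ false, and the two extra vertices separately.

The cliques contribute $3+3\cdot6=21$ pattern edges. Each cluster of $K_0$ is adjacent to exactly one cluster of each other clique, which gives 9 more. The cost is 30.

*The pattern of a cheap partition.* Consider a 15-partition of cost at most 30. Let $S_i$ be the set of clusters meeting $K_i$. It is a clique of the pattern. Put
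$$P_i=S_i\setminus\bigcup_{j<i}S_j,\qquad p_i=|P_i|,\qquad r=p_0 .$$
Then $r\ge1$ and $r+p_1+p_2+p_3=15$. For $i\ge1$, let $e_i$ be the number of pattern edges between $P_i$ and $\bigcup_{j<i}P_j$.

If $S_i\ne P_i$, a cluster of $S_i\setminus P_i$ is adjacent to all of $P_i$, so $e_i\ge p_i$. If $S_i=P_i$, every cluster of $S_0$ has a neighbour in $P_i$, and all but at most two clusters of $P_i$ have a neighbour in $S_0$. In this case $e_i\ge\max(r,p_i-2)$. The cost is therefore at least
$$\binom r2+\sum_{i=1}^3 g_r(p_i),\qquad\text{where }\ g_r(p)=\binom p2+\min\bigl(p,\max(r,p-2)\bigr). \tag{3}$$

Since $g_r(p+1)-g_r(p)\in\{p,p+1\}$, the function $g_r$ is convex. For given $r$, the bound (3) is thus smallest when the $p_i$ are as equal as possible:

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|---|
| minimum of (3) | 34 | 30 | 30 | 32 | 32 | 33 | 36 | 40 | $\ge36$ |

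For $p=3,4,5,6$, the values of $g_2$ are $5,8,13,19$ and those of $g_3$ are $6,9,13,19$. So, up to order, the only possibilities are
$$r=2,\ (p_1,p_2,p_3)=(5,4,4)\qquad\text{and}\qquad r=3,\ (p_1,p_2,p_3)=(4,4,4).$$
In both, the bound (3) is attained and $\max(r,p_i-2)<p_i$. Hence $S_i=P_i$ and $e_i=\max(r,p_i-2)$ for $i=1,2,3$. In particular, the clusters of $S_0$ form a partition of $Q$.

*From the partition to an assignment.* Call $C\subseteq Q$ *$i$-closed* if $q\in C$ and $q'_i=q_i$ imply $q'\in C$. The complement of an $i$-closed set is $i$-closed.

For $i\ne j$, no nonempty proper subset of $Q$ is both $i$-closed and $j$-closed. Indeed, by (∗) we can pass from any triple to one with $j$-th entry $\bot$ while keeping the $i$-th entry, and any two such triples agree in position $j$.

Let $i\ge1$ satisfy $p_i=4$. Then $e_i=r$, so each cluster of $S_0$ has exactly one neighbour in $S_i$. At least two clusters of $S_i$ occur as such neighbours. As $r\le3$, one of them is adjacent to exactly one cluster $C_i\in S_0$. This cluster $C_i$ is $i$-closed.

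If $r=2$, there are two such indices $i$ and $j$, and $C_j$ is $C_i$ or its complement. Then $C_i$ is both $i$-closed and $j$-closed, which is impossible. So $r=3$, and for the same reason $C_1,C_2,C_3$ are distinct. They are therefore the three clusters of $Q$.

Put $T_i=\{q_i:q\in C_i\}$. Each $T_i$ is nonempty, and every $q\in Q$ satisfies $q_i\in T_i$ for exactly one $i$. If $\bot\in T_j$, then (∗) forces $T_i=\emptyset$ for $i\ne j$. Hence no $T_j$ contains $\bot$.

It follows that, for each variable $v$ and all $i\ne j$, exactly one of $v\in T_i$ and $\bar v\in T_j$ holds. Applying this to two indices $i,i'$, with $j$ the third index, shows that $v\in T_i$ if and only if $v\in T_{i'}$. Make $v$ true when it belongs to these sets. The clause triples show that each clause has exactly one true variable. □

## 3 A Polynomial-Time Algorithm for the Unweighted Problem

In this section $G$ is unweighted and $k$ is fixed, with $2\le k\le11$.

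The algorithm guesses the pattern and the clusters of boundedly many vertices. This leaves a list homomorphism problem, which can be hard in general. We show that any obstruction to a majority operation would let us rebuild the partition at no extra cost and with more one-vertex clusters. A suitably chosen optimal partition therefore has no such obstruction.

### 3.1 Presentation of the Algorithm

Let $H$ be a graph on $k$ vertices. We write $a\sim b$ if $a$ and $b$ are equal or adjacent in $H$. A *list assignment* $\Lambda$ gives each $x\in V$ a set $\Lambda(x)\subseteq V(H)$. A *solution* is a map $\varphi$ with $\varphi(x)\in\Lambda(x)$ for all $x$, and $\varphi(x)\sim\varphi(y)$ for all $xy\in E$. Thus each edge imposes a relation of the form
$$R(L,L')=\{(a,b)\in L\times L':a\sim b\}.$$

To enforce *arc consistency*, we repeatedly delete $a$ from $\Lambda(x)$ when some neighbour $y$ of $x$ has no $b\in\Lambda(y)$ with $a\sim b$. This destroys no solution.

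A *majority operation* is a ternary operation $h$ satisfying $h(a,a,b)=h(a,b,a)=h(b,a,a)=a$. It *preserves* a relation if applying it coordinatewise to three tuples of the relation gives a tuple of the relation. We use the following result [3, 7]: for a fixed finite set of relations on a finite domain, all preserved by one majority operation, the constraint satisfaction problem can be decided, and a solution found, in polynomial time.

A *round* modifies a list assignment in three steps.

1. Choose at most $k2^k$ vertices of $G$, called *representatives*, and a value in $V(H)$ for each.
2. Give each representative the list consisting of its value. Each other vertex with list $L$ keeps only the values given to representatives whose list was $L$.
3. Enforce arc consistency.

**Algorithm 1**

```
if G has an independent set of size k − 1 then
    return its vertices as k − 1 clusters, and the rest as one cluster
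for each graph H on k vertices do
    for each assignment Λ obtained from the lists V(H) by at most k·2^k rounds do
        if some majority operation on V(H) preserves R(L, L')
           for all lists L, L' of Λ then
            find a solution φ of Λ, if there is one
            if φ is surjective then record the partition that it defines
return a recorded partition of minimum cost
```

For fixed $k$, the algorithm examines polynomially many list assignments and handles each in polynomial time. The exponent is very large, and we do not try to reduce it.

### 3.2 Analysis of the Algorithm

**Notations.** Every pattern is connected, so every $k$-partition costs at least $k-1$. The first test therefore returns an optimal partition when it succeeds. From now on, assume that $G$ has no independent set of size $k-1$.

Fix an optimal partition with as many one-vertex clusters as possible; we call it *extremal*. Let $H$ be its pattern, let $V_a$ be the cluster corresponding to $a\in V(H)$, and put $f(x)=a$ for $x\in V_a$.

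Start with $\Lambda_0(x)=V(H)$ for all $x$, and obtain $\Lambda_{t+1}$ from $\Lambda_t$ by the following round, called round $t$. For each pair $(a,L)$ such that some $x\in V_a$ has $\Lambda_t(x)=L$, choose one such $x$ as a representative, with value $a$. Every $\Lambda_t$ is arc consistent and has $f$ as a solution.

Let $\mathcal F_t$ be the family of all subsets of lists of $\Lambda_t$. These families decrease with $t$ and have at most $2^k$ members. So there is $t_0\le k(2^k-1)$ such that
$$\mathcal F_{t_0}=\mathcal F_{t_0+1}=\dots=\mathcal F_{t_0+k}=:\mathcal F .$$

A member of $\mathcal F$ with at least two elements is *flexible*. A vertex of $H$ is *variable* if it belongs to a flexible set. A vertex $v$ is *complete* to a set $L$ if $v\sim a$ for all $a\in L$.

**Preliminaries.** The first lemma produces vertices of $G$ that avoid certain edges of the pattern.

**Lemma 2.** *Let $L_1,\dots,L_r$ be flexible sets, with $r\le k$, and let $a_i\in L_i$. There are distinct vertices $x_i\in V_{a_i}$ with the following properties.*

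*(a) If $i<j$ and $x_ix_j\in E$, then $a_j$ is complete to $L_i$.*

*(b) If $x_i$ has a neighbour in $V_v$, and $b\in L_i$ satisfies $b\not\sim v$, then $\{v,v'\}$ is flexible for some $v'\sim b$.*

*Proof.* Let $t=t_0+k-i$. Some vertex $y$ has $L_i\subseteq\Lambda_{t+1}(y)$, and it is not a representative of round $t$ because $|L_i|\ge2$. Since $a_i$ remains in its list, the pair $(a_i,\Lambda_t(y))$ has a representative in round $t$. Take this representative as $x_i$. Then $x_i\in V_{a_i}$ and $L_i\subseteq\Lambda_t(x_i)$.

For $j>i$, the vertex $x_j$ was a representative in an earlier round, so $\Lambda_t(x_j)=\{a_j\}$. Hence $x_i\ne x_j$, and arc consistency gives (a).

For (b), let $x\in V_v$ be a neighbour of $x_i$. Its list $\Lambda_t(x)$ contains $v$. By arc consistency it also contains some $v'\sim b$, and $v'\ne v$. □

We say that $x_i$ has *type* $(a_i,L_i)$. Repeating one type gives two consequences.

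- The cluster of a variable vertex has at least $k$ vertices.
- Every flexible set $L$ is a clique of $H$. Otherwise some $a\in L$ is not complete to $L$, and $k-1$ vertices of type $(a,L)$ would be independent.

We next describe the obstructions to a majority operation. An ordered triple $t=(t_1,t_2,t_3)$ is *admissible* if its set of entries belongs to $\mathcal F$. An *$i$-step* goes from an admissible triple $t$ to an admissible triple $t'$ such that
$$t_l\sim t'_l\ \text{ for all } l,\qquad t_i\not\sim t'_l\ \text{ for both } l\ne i.$$
Note that the $i$-th entry of $t'$ then differs from its other entries.

Position $i$ is *barred* in $t$ if a possibly empty sequence of $i$-steps leads from $t$ to a triple whose other two entries are equal to each other and different from its $i$-th entry. A triple is *critical* if all three positions are barred.

If $t_i=t_j$ for some $j\ne i$, no $i$-step leaves $t$, and position $i$ is not barred. So a critical triple has distinct entries. Since the definitions respect permutations of positions, we also regard a critical triple as a flexible set of size three.

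**Lemma 3.** *If there is no critical triple, some majority operation preserves $R(L,L')$ for all $L,L'\in\mathcal F$.*

*Proof.* For admissible $t$, put $h(t)=t_i$, where $i$ is the first position that is not barred. This obeys the majority rule. Extend $h$ to all triples in any way that obeys the rule.

Let $t,t'$ be admissible, with $t_l\sim t'_l$ for all $l$. Let $i$ and $j$ be the positions chosen in $t$ and $t'$. It suffices to prove $t_i\sim t'_j$. Suppose this fails. Then $i\ne j$; let $l$ be the third position.

If $t_i\sim t'_l$, there is a $j$-step from $t'$ to the triple with $t_j$ in position $j$ and $t_i$ in the other two positions. This would bar $j$ in $t'$. Hence $t_i\not\sim t'_l$, so there is an $i$-step from $t$ to $t'$. As $i$ is not barred in $t$, it is not barred in $t'$, and thus $j<i$. By symmetry $i<j$, a contradiction. □

The *length* of an element of a critical triple is the least number of steps in a sequence showing that its position is barred. An element of length 1 is *direct*.

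**Lemma 4.** *Let $A=\{a_1,a_2,a_3\}$ be critical. If $a_1$ is direct, some vertex is adjacent to $a_2$ and $a_3$ but not to $a_1$. Otherwise, let $(a'_1,a'_2,a'_3)$ be the next triple in a shortest sequence for $a_1$, and let $A'$ be its set of entries. Then:*

*(a) $A'\cap A=\emptyset$, and for $i=2,3$ the only neighbour of $a'_i$ in $A$ is $a_i$;*

*(b) $A'$ is critical, and the length of $a'_1$ is one less than that of $a_1$;*

*(c) if $a'_1$ is adjacent to $a_2$ or $a_3$, then $a'_3$ or $a'_2$ is direct in $A'$.*

*Proof.* The first statement follows from the definition. Suppose that $a_1$ is not direct, so $a'_2\ne a'_3$.

If $a'_2\sim a_3$, there is a 1-step from $(a_1,a_2,a_3)$ to $(a'_1,a'_2,a'_2)$, and $a_1$ is direct. So $a'_2\not\sim a_3$, and similarly $a'_3\not\sim a_2$. Also $a'_2,a'_3\not\sim a_1$ by the definition of a step. Thus no element of $A$ is complete to $A'$. Since $A'$ is a clique, (a) follows.

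By (a), going back from $A'$ to $A$ is both a 2-step and a 3-step. This gives (b).

Finally, if $a'_1\sim a_2$, there is a 3-step from $(a'_1,a'_2,a'_3)$ to $(a_2,a_2,a_3)$, so $a'_3$ is direct. The case $a'_1\sim a_3$ is symmetric. □

**Exchange Arguments.** Let $A$ be a flexible set of size three. A vertex of $H$ outside $A$ is *full* if it has three neighbours in $A$, and *partial* if it has one or two. It is *double* if it has exactly two. Let $c$ be the number of full vertices, and let $e_A$ be the number of edges between $A$ and partial vertices.

**Lemma 5.** *If there is a double vertex and $e_A\ge5$, then no full vertex is variable.*

*Proof.* Suppose that $\gamma$ is full and variable, and let $d$ be its number of neighbours outside $A$.

Write $A=\{a_1,a_2,a_3\}$, where $a_1$ and $a_2$ are the neighbours of a double vertex $b$. Merging $V_{a_1}$ and $V_{a_2}$ removes at least four pattern edges: the edge $a_1a_2$, and one edge at each of $a_3$, $b$ and $\gamma$. Making one vertex of $V_\gamma$ a new cluster then adds at most $3+d$ edges. The resulting $k$-partition has more one-vertex clusters, so extremality gives $3+d>4$. Hence $d\ge2$.

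Now select three vertices of type $(a_1,A)$, and one vertex from $V_v$ for each $v\notin A\cup\{\gamma\}$. For variable $v$, use Lemma 2, with any flexible set containing $v$ and with the three vertices of type $(a_1,A)$ placed first. For the other $v$, choose arbitrarily. By Lemma 2, the first three vertices are adjacent to the vertex selected from $V_v$ only if $v$ is full.

Make these $k-1$ vertices separate clusters, and put everything else in one cluster. The new cost is at most
$$(k-1)+3+3(c-1)+|E(H-A)|-d,$$
whereas the old cost is $3+3c+e_A+|E(H-A)|$. The increase is at most $k-4-e_A-d\le0$. The number of one-vertex clusters has grown, which contradicts extremality. □

For the main exchange, assume that no full vertex is variable. A *scheme* consists of:

- a set $U\supseteq A$ of variable vertices, linearly ordered with $A$ first;
- for each $u\in U$, a flexible set $L(u)$ with $u\in L(u)\subseteq U$, where $L(u)=A$ for $u\in A$.

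Vertices outside $U$ are regarded as later than all vertices of $U$. An edge $uv$ of $H$, with $u\in U$ earlier than $v$, is *saved* if $v$ is not complete to $L(u)$. A vertex outside $A$ is *paid* if it is not full and is an end of a saved edge. We put
$$X=\text{number of saved edges},\qquad \nu=\text{number of paid vertices},\qquad \tau=X-\nu .$$

We start from one of two schemes.

- The scheme $\mathcal S(A)$ has $U=A$. Its saved edges are the $e_A$ edges to partial vertices, so $\tau$ is the number of double vertices.
- Let $A'$ be a flexible set of three partial vertices. The scheme $\mathcal S(A,A')$ has $U=A\cup A'$, with $L(u)=A'$ for $u\in A'$. Each additional saved edge has an end in $A'$, which is already paid. So adding such an edge to the count never lowers $\tau$, and it raises $\tau$ by one if the other end is also already paid.

**Lemma 6.** *Suppose that no full vertex is variable. Then $\tau\le2$ in $\mathcal S(A)$. In every scheme $\mathcal S(A,A')$, we have $\tau\le1$ and $X\le7$.*

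*Proof.* We extend the scheme, use it to construct new partitions, and compare their costs with the optimum.

*Closing the scheme.* A scheme is *closed* if there are no $u\in U$, $u'\in L(u)$, $v\notin U$ and flexible pair $\{v,v'\}$ with
$$v\sim u,\qquad v\not\sim u',\qquad v'\sim u'. \tag{4}$$

While (4) has a solution, append $v$ to the end of $U$ with $L(v)=\{v,v'\}$. The vertex $v$ is already paid, by the edge $uv$. If $v'\notin U$, add it too, with $L(v')=\{v,v'\}$, as follows.

- If $v'$ is already paid, append it at the end.
- Otherwise, insert it immediately after $A$. In this case $v'$ is neither partial nor full, so $u'\notin A$. The edge $v'u'$ becomes saved because $u'\not\sim v$, and thus $v'$ becomes paid.

No saved edge is lost. Each newly paid vertex can be charged to its own newly saved edge. Hence none of $X,\nu,\tau$ decreases, and all vertices of $Z=U\setminus A$ remain paid. The process ends with a closed scheme, to which all parameters refer from now on.

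Call the pairs $\{v,v'\}$ whose two vertices were added together *roots*. The initial set $A'$, if present, is also a root. The roots are disjoint subsets of $Z$. Every $z\in Z$ outside the roots has $L(z)=\{z,z'\}$, where $z'$ entered $U$ before $z$ did.

An *anchor* is a vertex outside $U$ that has a neighbour in $U$ and is neither full nor paid. An anchor has no neighbour in $A$. If it is adjacent to $z\in Z$, it is complete to $L(z)$. Following these sets back shows that every anchor is complete to some root.

Let $\alpha$ be the number of anchors, and let $\alpha_L$ be the number complete to the root $L$. Then $\alpha\le\sum_L\alpha_L$.

*First exchange.* Fix $a\in A$. Apply Lemma 2 to select two vertices of type $(a,A)$, followed by a vertex $x_z$ of type $(z,L(z))$ for each $z\in Z$, in the order of the scheme. Make each selected vertex a cluster. Let $T$ be the remainder of $\bigcup_{u\in U}V_u$, and leave the other clusters unchanged. This is a $k$-partition with more one-vertex clusters than before.

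By Lemma 2 and closedness, its pattern edges are bounded as follows.

- The cluster $T$ and the first two selected vertices span at most three edges. They send at most three edges to each full vertex. These are the same counts as for $A$ in $H$.
- The first two selected vertices have no further neighbours in the pattern.
- Apart from those already counted, $T$ has at most $\nu+\alpha$ neighbours.
- Every remaining edge corresponds to an edge of $H-A$ that is not saved.

The cost thus increases by at most $\nu+\alpha-X=\alpha-\tau$. By extremality, $\alpha\ge\tau+1$.

*Second exchange.* Take a root $L$ and a vertex $z\in L$. Instead of $x_z$, select a third vertex of type $(a,A)$, also placed at the start of the sequence.

In the count above, $x_z$ accounted for at least $|L|+\alpha_L$ edges: one to $T$, $|L|-1$ inside the root, and $\alpha_L$ to anchors. Its replacement accounts for at most $3+c$. Let $s$ be the largest of $0$ and the numbers $|L|+\alpha_L-3-c$ over all roots $L$. Extremality and the definition of $s$ give
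$$\alpha\ge\tau+1+s,\qquad \alpha_L\le 3+c+s-|L|\quad\text{for every root }L. \tag{5}$$

*Counting.* Paid vertices, full vertices and anchors form disjoint sets outside $A$. Hence $\nu+c+\alpha\le k-3\le8$, and (5) gives
$$\nu+\tau+c+s\le7. \tag{6}$$
In particular $X\le7$.

Suppose that we started from $\mathcal S(A)$ with $\tau\ge3$. Then $\nu\ge3$, $\alpha\ge4+s$ and $\nu+c+s\le4$. All roots are pairs.

- With at most one root, (5) gives $\alpha\le1+c+s$. This forces $c\ge3$, which is impossible.
- With at least two roots, there are exactly two, $\nu=4$ and $c=s=0$. Then (5) gives $\alpha\le2$, again impossible.

Suppose that we started from $\mathcal S(A,A')$ with $\tau\ge2$. Then $\nu\ge3$, $\alpha\ge3+s$ and $\nu+c+s\le5$.

- If $A'$ is the only root, (5) gives $\alpha\le c+s$. This forces $c\ge3$, which is impossible.
- Otherwise there is exactly one more root, $\nu=5$ and $c=s=0$. Then (5) gives $\alpha\le1$, again impossible. □

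**Proof of Correctness.** We can now exclude all obstructions.

**Proposition 1.** *There is no critical triple.*

*Proof.* Suppose that a critical triple exists.

*First case: some critical triple $A$ has at least two direct elements.* By Lemma 4, each direct element gives a different double vertex.

If all three elements are direct, then $e_A\ge6$, so Lemma 5 applies. The scheme $\mathcal S(A)$ has $\tau\ge3$, contradicting Lemma 6.

Otherwise, let $a_1$ be the remaining element and take $A'$ as in Lemma 4. The two double vertices and $a'_2,a'_3$ give $e_A\ge6$. By Lemma 5, no full vertex is variable, so all of $A'$ is partial. The scheme $\mathcal S(A,A')$ has $\tau\ge2$, again contradicting Lemma 6.

*Second case: every critical triple has at most one direct element.* By Lemma 4(b), some critical triple has one. Among all critical triples $A$ with a direct element, and all non-direct elements $a_1\in A$, choose a pair for which the length $\ell\ge2$ of $a_1$ is smallest. Consider a shortest sequence for $a_1$, and let $A=A^0,A^1,\dots,A^{\ell-1}$ be its triples, omitting the last one. They are all critical.

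For $1\le j\le\ell-1$, neither the second nor the third entry of $A^j$ is direct. Otherwise its first entry would be non-direct and have length less than $\ell$, contrary to our choice. By Lemma 4(a) and (c), the sets $A^{j-1}$ and $A^j$ are therefore disjoint, and the edges between them form the perfect matching between corresponding entries.

The direct element of $A$ gives a double vertex, and $A^1$ gives three other partial vertices. So $e_A\ge5$, and Lemma 5 applies. The scheme $\mathcal S(A,A^1)$ has $\tau\ge1$.

If $\ell=2$, the first entry of $A^1$ is direct. Hence some vertex has exactly two neighbours in $A^1$. It lies outside $A\cup A^1$, and both of these edges are saved. Thus $\tau\ge2$, contradicting Lemma 6.

If $\ell\ge3$, every vertex of $A^2\setminus A$ is joined to $A^1$ by a saved edge. There are three possibilities.

- If $A^2\cap A=\emptyset$, then $X\ge5+3=8$, contradicting Lemma 6.
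- If $A^2=A$, the two matchings show that the sequence has returned to its starting triple. It is then not a shortest sequence.
- Otherwise, a vertex of $A^2\setminus A$ has a neighbour in $A$, because $A^2$ is a clique meeting $A$. This vertex is variable, hence not full, and so it is partial. Its saved edge to $A^1$ gives $\tau\ge2$, contradicting Lemma 6. □

**Theorem 3.** *For every $k\le11$,* U-SUM-MAX GRAPH PARTITIONING *can be solved in polynomial time.*

*Proof.* The case $k=1$ is trivial, and we have already treated graphs with an independent set of size $k-1$. In all other cases, Algorithm 1 examines the graph $H$ together with the assignment $\Lambda_{t_0+1}$, whose lists belong to $\mathcal F$. By Proposition 1 and Lemma 3, the required majority operation exists.

Since $f$ is a solution, the algorithm finds some solution $\varphi$. Round 0 assigned every vertex of $H$ to a representative, so $\varphi$ is surjective. The pattern of $\varphi$ is a subgraph of $H$. Its cost is therefore at most $|E(H)|=\mathrm{OPT}(G,k)$. □

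## 4 Conclusion

Unless $\mathcal P=\mathcal{NP}$, SUM-MAX GRAPH PARTITIONING with a fixed number $k$ of clusters is polynomial exactly when $k\le3$, and it has no polynomial-time approximation scheme for any fixed $k\ge4$. Under the same assumption, the unweighted version has no $n^{f(k)}$-time algorithm either.

By Lemma 1, hardness of the unweighted problem for one value of $k$ implies hardness for all larger values. Theorems 2 and 3 place the first hard value between 12 and 15, again assuming $\mathcal P\ne\mathcal{NP}$. It remains to find that value, and to determine the best approximation ratio achievable for each fixed $k$.

## References

1. H. Chen. An algebraic hardness criterion for surjective constraint satisfaction. *Algebra Universalis*, 72:393–401, 2014.
2. T. Feder, P. Hell, and J. Huang. Bi-arc graphs and the complexity of list homomorphisms. *Journal of Graph Theory*, 42(1):61–80, 2003.
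3. T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing*, 28(1):57–104, 1998.
4. M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.
5. O. Goldschmidt and D. S. Hochbaum. A polynomial algorithm for the $k$-cut problem for fixed $k$. *Mathematics of Operations Research*, 19(1):24–37, 1994.
6. P. Hell and A. Rafiey. The dichotomy of list homomorphisms for digraphs. In *Proceedings of SODA 2011*, pages 1703–1713, 2011.
7. P. Jeavons, D. Cohen, and M. Gyssens. Closure properties of constraints. *Journal of the ACM*, 44(4):527–548, 1997.
8. E. S. Laber and L. Murtinho. Optimization of inter-group criteria for clustering with minimum size constraints. arXiv:2401.07091, 2024.
9. B. Martin and D. Paulusma. The computational complexity of disconnected cut and $2K_2$-partition. *Journal of Combinatorial Theory, Series B*, 111:17–37, 2015.
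10. T. J. Schaefer. The complexity of satisfiability problems. In *Proceedings of STOC 1978*, pages 216–226, 1978.
11. N. Vikas. Computational complexity of compaction to reflexive cycles. *SIAM Journal on Computing*, 32(1):253–280, 2002.
12. R. Watrigant, M. Bougeret, R. Giroudeau, and J.-C. König. Sum-max graph partitioning problem. In *Proceedings of ISCO 2012*, pages 297–308. Springer, 2012.
13. R. Watrigant, M. Bougeret, R. Giroudeau, and J.-C. König. On the sum-max graph partitioning problem. *Theoretical Computer Science*, 540–541:143–155, 2014.
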